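# ON THE GROWTH OF THE COEFFICIENTS IN LINEAR PROGRAMS WITH A STABLE STRONGLY UNIQUE SOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Goberna, Lancho, Todorov and Vera de Serio characterized the stability of strong uniqueness for linear semi-infinite programs that satisfy a local boundedness condition (LUB). We determine how large the coefficients of a stable problem must be when the variables range over a Banach space. If strong uniqueness survives all uniform perturbations of size less than $\rho$, then the norms $w_t$ of those constraints whose deletion lowers the optimal value satisfy $\sum\rho/(\rho+w_t)\le1$. Every family of two or more numbers $w_t>\rho$ satisfying the strict inequality occurs in a suitable space. If LUB holds at the solution, then the dimension $n$ is finite and, for the Euclidean norm, some implicit active constraint has norm at least $\rho\sqrt{1+(n-1)^2}$, which is best possible. In $\mathbb R^n$, the hypotheses of their stability theorem are shown to be equivalent to the stable validity of their Karush-Kuhn-Tucker test for strong uniqueness. An infinite-dimensional Banach space carries a problem that passes the weak\* form of this test stably if and only if it is nonreflexive and has a weak\* separable dual.

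## 1. INTRODUCTION

Let $X\neq\{0\}$ be a real Banach space, and consider the problem

$$(1.1)\qquad P:\ \operatorname{Inf}\ c(x)\quad\text{s.t.}\quad a_t(x)\ge b_t,\ t\in T,$$

where $T$ is any nonempty set, $c,a_t\in X^*$ and $b_t\in\mathbb R$. Linear semi-infinite programming (LSIP) is the case in which $X$ is the Euclidean space $\mathbb R^n$ and $T$ is infinite. We identify $P$ with $\pi=(a,b,c)$ and write $F$ for its feasible set. A point $\overline x\in F$ is a *strongly unique* solution if, for some $\alpha>0$,

$$c(x)\ge c(\overline x)+\alpha\|x-\overline x\|\quad\text{for all }x\in F.$$

The *norm* of the constraint with index $t$ is $w_t:=\|(a_t,b_t)\|=(\|a_t\|^2+b_t^2)^{1/2}$. The set $\Pi$ of all problems with given $X$ and $T$ carries the extended distance

$$d(\pi_1,\pi_2):=\max\Big\{\|c^1-c^2\|,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a^2_t,b^2_t)\|\Big\}.$$

Let $\Pi_{SU}$ be the set of problems having a strongly unique solution. Given $\rho>0$, we call $\pi$ *$\rho$-stable* if $\pi_1\in\Pi_{SU}$ whenever $d(\pi,\pi_1)<\rho$.

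The following notions are those used in [6], with the weak\* closure $\operatorname{cl}^*$ in place of the closure in $\mathbb R^{n+1}$. The *strong Slater* (SS) condition asks for a point $\widehat x$ with $\inf_t(a_t(\widehat x)-b_t)>0$. A constraint is *$\gamma$-active* at $\overline x\in F$ if it holds with equality somewhere in the open ball $B(\overline x,\gamma)$. The problem is *locally upper bounded* (LUB) at $\overline x$ if, for some $\gamma>0$, the gradients $a_t$ of the $\gamma$-active constraints form a bounded set. The set of *implicit active constraints* is

$$A(\overline x):=\big\{a\in X^*:(a,a(\overline x))\in\operatorname{cl}^*\{(a_t,b_t):t\in T\}\big\}.$$

The associated Karush-Kuhn-Tucker (KKT) test for strong uniqueness reads

$$(1.2)\qquad c\in\operatorname{int}\operatorname{cl}^*\operatorname{cone}A(\overline x),$$

where the interior refers to the norm. In $\mathbb R^n$ the closure can be omitted. By the bipolar theorem, (1.2) means that there is $\alpha>0$ such that $c(h)\ge\alpha\|h\|$ whenever $a(h)\ge0$ for all $a\in A(\overline x)$. Every $a\in A(\overline x)$ is nonnegative on $F-\overline x$. Hence the set $\Pi_K$ of problems satisfying (1.2) at some feasible point is contained in $\Pi_{SU}$.

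The interior of $\Pi_{SU}$ was described by Nürnberger [13] for continuous LSIP, and by Helbig and Todorov [9] for LSIP with bounded gradients. Goberna, Lancho, Todorov and Vera de Serio [6, Theorems 2 and 3] proved the following for an LSIP problem that is SS, and LUB at an optimal solution $\overline x$. First, $\overline x$ is strongly unique if and only if (1.2) holds. Second, $\pi\in\operatorname{int}\Pi_{SU}$ if and only if the *extended Nürnberger* (EN) condition holds at $\overline x$: the vector $c$ lies in a cone generated by $n$ elements of $A(\overline x)$, and is interior to every such cone that contains it.

Further conditions for LSIP with unbounded gradients, and the problems whose feasible set is unaffected by small perturbations, were studied in [7]. The connection with Lipschitz stability is made in [1]. In Banach spaces, Cánovas, López, Mordukhovich and Parra [2] computed the Lipschitz modulus of the feasible set mapping for bounded gradients, and removed the boundedness assumption when $X$ is reflexive.

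We ask how small the coefficients of a stable problem can be, and how far the theory of [6] extends when they are allowed to grow. Call a constraint *essential* if its deletion lowers the optimal value. We prove that every $\rho$-stable problem, in every Banach space, satisfies

$$(1.3)\qquad\sum_{t\ \text{essential}}\frac{\rho}{\rho+w_t}\le1.$$

Conversely, every family of at least two numbers $w_t>\rho$ satisfying (1.3) strictly is realized in a suitable space.

A $\rho$-stable problem that is LUB at its solution must have a finite number $n$ of variables. In the Euclidean case it has an implicit active constraint of norm at least $\rho\sqrt{1+(n-1)^2}$, and this constant is optimal. So, for a fixed bound on the locally active constraints, the neighborhood given by [6, Theorem 3] has radius $O(1/n)$.

It remains to see whether the theory survives in infinite dimensions once LUB is abandoned. We show that in LSIP the three conditions SS, EN and LUB together say exactly that $\pi\in\operatorname{int}\Pi_K$, a property that makes sense in any space. For infinite-dimensional $X$, we prove that such a problem exists if and only if $X$ is nonreflexive and $X^*$ is weak\* separable. In that case every sequence of norms with $\sum1/w_t<\infty$ occurs. Thus such problems exist in $c_0$, $C[0,1]$, $L_1[0,1]$ and $\ell_\infty$, while in $\ell_2$ no growth of the coefficients produces one. If the test is replaced by strong uniqueness with absolutely convergent multiplier expansions, the only infinite-dimensional space left is $\ell_1$, up to isomorphism. We are not aware of earlier versions of (1.3) or of these characterizations.

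As for notation, $r_t(x):=a_t(x)-b_t$ is the slack of a constraint, and $T(x):=\{t:r_t(x)=0\}$. The indicator function of $J\subset T$ is $\chi_J$, with $\chi_t:=\chi_{\{t\}}$, and $\ell_\infty(T)$ is ordered pointwise. A subset of $X^*$ is *total* if its elements have no common zero other than $0$. The space $X^*$ is weak\* separable exactly when it contains a countable total set.

Section 2 extracts a countable "optimal basis" from a small relaxation of any stable problem. The lower bounds are derived from it in Section 3, and Section 4 shows that they are sharp. Section 5 deals with the stability of the KKT test.

## 2. THE OPTIMAL VALUE FUNCTION

In this section and the next one, $\pi$ is a $\rho$-stable problem with solution $\overline x$. For $\beta\in\ell_\infty(T)$ with $\|\beta\|<\rho$, we denote by $F(\beta)$, $x(\beta)$ and $v(\beta)$ the feasible set, the solution and the optimal value of $\pi_\beta:=(a,b+\beta,c)$. The problem $\pi_\beta$ is $(\rho-\|\beta\|)$-stable. The point $x(\frac\rho2\chi_T)$ shows that $\pi$ is SS.

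The Cauchy argument in the next proof is the familiar one for Bishop-Phelps cones (see [14]).

**Lemma 1.** *(i) For $\|\beta\|<\rho$ and $x\in F(\beta)$,*

$$(2.1)\qquad c(x)-v(\beta)\ge\rho\|x-x(\beta)\|.$$

*(ii) On the ball $\|\beta\|<\rho$, the function $v$ is convex, nondecreasing and continuous. If a nondecreasing net $(\beta^i)$ in this ball converges pointwise to a point $\beta$ of the ball, then $v(\beta^i)\to v(\beta)$.*

**Proof:** (i) Every $c^1\in B(c,\rho)$ has a strongly unique minimizer on $F(\beta)$. By strong uniqueness, this minimizer is a locally constant function of $c^1$, so it equals $x(\beta)$ on the whole ball. Taking the infimum over $c^1$ in $c^1(x-x(\beta))\ge0$ gives (2.1).

(ii) Convexity and monotonicity are clear. By monotonicity, $v$ is bounded on every smaller ball, so it is continuous. The net $v(\beta^i)$ is nondecreasing and bounded above by $v(\beta)$. For $i\le j$ we have $x(\beta^j)\in F(\beta^i)$, and (2.1) yields

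$$\rho\|x(\beta^j)-x(\beta^i)\|\le v(\beta^j)-v(\beta^i).$$

Hence $x(\beta^i)$ converges. Its limit belongs to $F(\beta)$, whence $v(\beta)\le\lim_iv(\beta^i)$. $\square$

**Definition.** *The problem $\pi$ is **regular** if $v$ is Fréchet differentiable at $0$, its derivative $\lambda$ belongs to $\ell_1(T)$, and the set $I:=\{t:\lambda_t>0\}$ satisfies $\inf_{t\notin I}r_t(\overline x)>0$ (with $\inf\emptyset=+\infty$). We call $I$ the **basis** of $\pi$.*

Here $\lambda\ge0$ by monotonicity. The basis is countable, and may be finite or empty.

We shall use Collier's theorem [4]: if $Y$ has the Radon-Nikodým property, then every weak\* lower semicontinuous convex function $Y^*\to\mathbb R\cup\{+\infty\}$ is Fréchet differentiable on a dense subset of the open set where it is finite and continuous. The space $Y=\ell_1(T)$ has this property for every $T$ (see [5]).

**Proposition 1.** *For every $\eta\in\,]0,\rho[$ there exists $\beta$ with $-\eta\chi_T\le\beta\le0$ such that $\pi_\beta$ is regular.*

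**Proof:** The set $Q:=\{\beta:-\eta\chi_T\le\beta\le0\}$ is weak\* closed. Fix $\beta\in Q$. For finite $J\subset T$ and $\varepsilon>0$, let $\beta^{J,\varepsilon}$ equal $\max\{\beta_t-\varepsilon,-\eta\}$ on $J$ and $-\eta$ elsewhere. Then $v\ge v(\beta^{J,\varepsilon})$ on a weak\* neighborhood of $\beta$ in $Q$. Moreover, $v(\beta^{J,\varepsilon})\to v(\beta)$ as $J$ increases and $\varepsilon\downarrow0$, by Lemma 1(ii). So the function equal to $v$ on $Q$ and to $+\infty$ elsewhere is weak\* lower semicontinuous.

By Collier's theorem, $v$ has a Fréchet derivative $\mu\in\ell_\infty(T)^*$ at some $\beta^0\in\operatorname{int}Q$. The functional $\mu$ is positive. Hence $\lambda_t:=\mu(\chi_t)$ defines an element $\lambda\in\ell_1(T)$, and $\mu-\lambda$ is positive too.

Given $\varepsilon>0$, choose a small $\tau>0$ such that

$$|v(\beta^0+\tau\zeta)-v(\beta^0)-\tau\mu(\zeta)|\le\varepsilon\tau\quad\text{whenever }\|\zeta\|\le1.$$

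By Lemma 1(ii), $v(\beta^0+\tau\chi_J)\to v(\beta^0+\tau\chi_T)$ along the finite sets $J$. It follows that $\mu(\chi_T)\le\sum_t\lambda_t+2\varepsilon$. Thus the positive functional $\mu-\lambda$ vanishes at $\chi_T$, and so $\mu=\lambda$.

Let $I$ be the support of $\lambda$, and take $\varepsilon>0$ such that $\beta:=\beta^0-\varepsilon\chi_{T\setminus I}\in Q$. For small $\zeta$, convexity and monotonicity give

$$v(\beta^0)+\lambda(\zeta)\le v(\beta+\zeta)\le v(\beta^0+\zeta).$$

Therefore $v(\beta)=v(\beta^0)$, and $\lambda$ is also the Fréchet derivative at $\beta$. By uniqueness, $x(\beta)=x(\beta^0)$. At this point, the constraints of $\pi_\beta$ outside $I$ have slack at least $\varepsilon$. $\square$

**Proposition 2.** *If $\pi$ is regular with basis $I$, then $T(\overline x)=I$, and there are vectors $u_t\in X$, $t\in I$, such that*

$$(2.2)\qquad a_s(u_t)=\delta_{st},\qquad c(u_t)=\lambda_t,\qquad\rho\|u_t\|\le\lambda_t\qquad(s,t\in I).$$

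**Proof:** Regularity gives $T(\overline x)\subset I$. If $r_t(\overline x)>0$, then $v(\tau\chi_t)=v(0)$ for small $\tau>0$, so $\lambda_t=0$. Hence $T(\overline x)=I$.

Fix $t\in I$ and put $q(\tau):=(x(\tau\chi_t)-\overline x)/\tau$. For $0<\tau'<\tau<\rho$, the point $\overline x+\tau'q(\tau)$ belongs to $F(\tau'\chi_t)$. By (2.1),

$$\rho\|q(\tau)-q(\tau')\|\le c(q(\tau))-c(q(\tau')).$$

Since $c(q(\tau))\to\lambda_t$ as $\tau\downarrow0$, the vectors $q(\tau)$ converge to some $u_t$ with $c(u_t)=\lambda_t$. Applying (2.1) with $\beta=0$ gives $\rho\|u_t\|\le\lambda_t$.

For $s\in I$, feasibility implies $a_s(u_t)\ge\delta_{st}$. Suppose that $a_s(u_t)>\delta_{st}+\varepsilon$ with $\varepsilon>0$. Then $x(\tau\chi_t)\in F(\tau\chi_t+\tau\varepsilon\chi_s)$ for small $\tau$, so that $v(\tau\chi_t+\tau\varepsilon\chi_s)\le v(\tau\chi_t)$. Differentiating at $\tau=0$ gives $\varepsilon\lambda_s\le0$, a contradiction. $\square$

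## 3. LOWER BOUNDS FOR THE COEFFICIENTS

The idea of the next lemma is to make one basic constraint superfluous by distributing it among the others.

**Lemma 2.** *If $\pi$ is $\rho$-stable and regular with basis $I$, then $\sum_{t\in I}\rho/(\rho+w_t)\le1$.*

**Proof:** We may assume that $I$ has at least two elements. Put $\Lambda:=\sum_s\lambda_s$, fix $t\in I$, and let

$$\theta:=\frac{\lambda_t}{\Lambda-\lambda_t},\qquad\zeta:=\chi_t-\theta\chi_{I\setminus\{t\}}.$$

Then $\lambda(\zeta)=0$. Let $\pi_1$ be obtained from $\pi$ by adding $\theta(a_t,b_t)$ to $(a_s,b_s)$ for every $s\in I\setminus\{t\}$. We have $d(\pi,\pi_1)=\theta w_t$, and $\overline x$ belongs to the feasible set $F_1$ of $\pi_1$.

If $x\in F_1$ is close to $\overline x$, then $\tau:=r_t(x)$ is small and $x\in F(\tau\zeta)$. Hence

$$c(x)\ge v(\tau\zeta)\ge v(0)+\tau\lambda(\zeta)=c(\overline x).$$

By convexity, $\overline x$ is optimal for $\pi_1$. On the other hand, for small $\tau>0$ the point $x(\tau\zeta)$ belongs to $F_1$ and satisfies

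$$\|a_t\|\,\|x(\tau\zeta)-\overline x\|\ge\tau,\qquad c(x(\tau\zeta))-c(\overline x)=o(\tau).$$

So $\pi_1\notin\Pi_{SU}$, which forces $\theta w_t\ge\rho$. This inequality is equivalent to $\lambda_t/\Lambda\ge\rho/(\rho+w_t)$. Now sum over $t\in I$. $\square$

**Theorem 1.** *Every $\rho$-stable problem satisfies (1.3).*

**Proof:** Let $J$ be a finite set of essential indices. For $t\in J$, there is a point $y$ with $c(y)<v(0)$ that satisfies all constraints except the one with index $t$. Moving slightly from $\overline x$ towards $y$ shows that $v(-\frac\rho2\chi_t)<v(0)$.

Take $\pi_\beta$ from Proposition 1, with derivative $\lambda$ and basis $I$. If $\eta$ is small, convexity and continuity give

$$v(\beta)-\tfrac\rho2\lambda_t\le v(\beta-\tfrac\rho2\chi_t)<v(\beta),\quad t\in J.$$

Thus $J\subset I$. The problem $\pi_\beta$ is $(\rho-\eta)$-stable, and its constraints have norms at most $w_t+\eta$. Lemma 2 gives $\sum_{t\in J}(\rho-\eta)/(\rho+w_t)\le1$. Let $\eta\to0$ and take the supremum over $J$. $\square$

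A stable problem need not have any essential constraint, since constraints may be repeated. The next result does not refer to them.

**Theorem 2.** *Let $\pi$ be $\rho$-stable and LUB at its solution $\overline x$. Then $n:=\dim X$ is finite, and some $a\in A(\overline x)$ satisfies*

$$(3.1)\qquad\|(a,a(\overline x))\|\ge(n-1)\rho.$$

*If the norm of $X$ is Euclidean, then some $a\in A(\overline x)$ satisfies*

$$(3.2)\qquad\|(a,a(\overline x))\|\ge\rho\sqrt{1+(n-1)^2}.$$

**Proof:** For small $\gamma>0$, the supremum $R_\gamma$ of $w_t$ over the $\gamma$-active constraints is finite (put $R_\gamma=0$ if there are none). Every slack $r_t$ is at least $-\gamma R_\gamma$ on $B(\overline x,\gamma)$, because the slacks of the remaining constraints are positive there.

Take $\pi_\beta$ from Proposition 1, with basis $I$ and solution $x_0$. By (2.1), $\rho\|\overline x-x_0\|\le v(0)-v(\beta)$, so $x_0\in B(\overline x,\gamma)$ if $\eta$ is small. For $t\in I$ we have $r_t(x_0)=\beta_t\le0\le r_t(\overline x)$. Hence these constraints of $\pi$ are $\gamma$-active, and Lemma 2 yields

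$$(3.3)\qquad|I|\le\frac{\rho+R_\gamma}{\rho-\eta}.$$

Let $\varepsilon>0$ be a lower bound for the slacks of $\pi_\beta$ at $x_0$ outside $I$. If $x_0+h\in B(\overline x,\gamma)$, $\tau\in[0,1]$ and $t\notin I$, then

$$r_t(x_0+\tau h)-\beta_t\ge(1-\tau)\varepsilon-\tau\gamma R_\gamma.$$

So the constraints of $\pi_\beta$ outside $I$ hold on a common neighborhood of $x_0$. As $x_0$ is the unique solution, $\{a_t:t\in I\}$ must be total. This family is also linearly independent, by (2.2). Thus $\dim X=|I|<\infty$, and letting $\eta\to0$ in (3.3) gives $R_\gamma\ge(n-1)\rho$.

Assume now that the norm is Euclidean. The vectors $u_t$ form a basis of $X$, so $c=\sum_{t\in I}\lambda_ta_t$ by (2.2). Put

$$\rho':=\rho-\eta,\qquad\mu_t:=\frac{\lambda_t}{\sum_s\lambda_s},\qquad z_t:=(a_t,b_t+\beta_t),\qquad z:=\sum_{t\in I}\mu_tz_t.$$

We use a standard observation on the distance to inconsistency (cf. [3]). In a problem at distance less than $\rho'$ from $\pi_\beta$, no convex combination of coefficient vectors can vanish, since a slight increase of all right-hand sides would then destroy feasibility. Subtracting $z$ from all $z_t$, $t\in I$, therefore shows that $\|z\|\ge\rho'$.

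Write $z_t=\kappa_tz+p_t$ with $p_t\perp z$, so that $\sum\mu_t\kappa_t=1$. We claim that

$$(3.4)\qquad\mu_t\|p_t\|\ge\rho'(1-\mu_t),\quad t\in I.$$

This is trivial for $n=1$. Let $n\ge2$, suppose that (3.4) fails for some $t$, and put $\theta:=\mu_t/(1-\mu_t)$. For $\tau\in[0,1]$, replace $z_s$ by $z_s+\tau\theta p_t$ for all $s\in I\setminus\{t\}$. The resulting problem is at distance less than $\rho'$ from $\pi_\beta$. Its constraints in $I$ are still active at $x_0$, because $p_t$ is a linear combination of the $z_s$. Moreover,

$$\sum_{s\in I\setminus\{t\}}\mu_s(z_s+\tau\theta p_t)+(1-\tau)\mu_tz_t=(1-\tau\mu_t\kappa_t)z.$$

By the observation above, the factor on the right never vanishes, so it is positive at $\tau=1$.

In the problem with $\tau=1$, the objective $c$ is therefore a positive combination of the $n-1$ modified gradients. In particular, $x_0$ is optimal. Choose a small $h\ne0$ annihilated by these gradients and such that $a_t(h)\ge0$. Then $x_0+h$ is a second optimal solution. This contradiction proves (3.4).

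The triangle inequality in $\mathbb R^2$ now gives

$$R_\gamma+\eta\ge\sum_{t\in I}\mu_t\|z_t\|\ge\Big(\|z\|^2+\Big(\sum_{t\in I}\mu_t\|p_t\|\Big)^2\Big)^{1/2}\ge\rho'\sqrt{1+(n-1)^2}.$$

Letting $\eta\to0$, we get $R_\gamma\ge\rho\sqrt{1+(n-1)^2}$.

In either case, choose for large $k$ a $\frac1k$-active index $t_k$ with $w_{t_k}\ge R_{1/k}-\frac1k$. The vectors $(a_{t_k},b_{t_k})$ are bounded and $r_{t_k}(\overline x)\to0$. Any cluster point has the form $(a,a(\overline x))$ with $a\in A(\overline x)$, and it satisfies the required inequality. $\square$

## 4. SHARPNESS OF THE BOUNDS

Our constructions rest on the following lemma, whose proof is in the spirit of the principle of small perturbations for bases.

**Lemma 3.** *Let $\pi=(a,0,c)$ and $\rho>0$. Assume that there are vectors $u_t\in X$ with $a_s(u_t)=\delta_{st}$ for all $s,t\in T$ and $\sum_t\|u_t\|<\infty$. Assume also that, for every $h\in X$,*

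$$(4.1)\qquad a_t(h)\ge-\rho\|h\|\ \text{ for all }t\in T\quad\Longrightarrow\quad c(h)\ge\rho\|h\|.$$

*Then every $\pi_1$ with $d(\pi,\pi_1)<\rho$ belongs to $\Pi_K$, all its constraints are active at its solution, and $a^1_t=a_t\circ L$ for all $t$, where $L$ is an automorphism of $X$. Moreover, all constraints of $\pi$ are essential.*

**Proof:** Define

$$Lx:=x+\sum_t(a^1_t-a_t)(x)\,u_t.$$

Then $a^1_t=a_t\circ L$, and $L$ is a compact perturbation of the identity. By (4.1),

$$(4.2)\qquad a^1_t(h)\ge0\ \text{ for all }t\quad\Longrightarrow\quad c^1(h)\ge(\rho-\|c^1-c\|)\|h\|.$$

If $Lh=0$, then (4.2) applies to both $h$ and $-h$, so $h=0$. By the Fredholm alternative, $L$ is invertible.

All constraints of $\pi_1$ are active at $x_1:=L^{-1}\sum_tb^1_tu_t$, and (4.2) shows that $\pi_1$ satisfies (1.2) there. Finally, the optimal value of $\pi$ is $0$, whereas $-u_t$ satisfies all constraints of $\pi$ with index different from $t$ and $c(-u_t)<0$. $\square$

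**Proposition 3.** *Let $T$ be a finite or countable set with at least two elements, and let $w_t>\rho>0$, $t\in T$, satisfy $\sum_t\rho/(\rho+w_t)<1$. Then $\ell_1(T)$, with a suitable equivalent norm, carries a $\rho$-stable problem $(a,0,c)$ whose constraints are all essential and satisfy $\|a_t\|=w_t$.*

**Proof:** The convergence of the sum implies $\inf_tw_t>\rho$. Choose $\rho'\in\,]\rho,\inf_tw_t]$ with $\sum_t\rho'/(\rho'+w_t)\le1$. Increasing two of these terms if necessary, we obtain numbers $\mu_t$ such that

$$\frac{\rho'}{\rho'+w_t}\le\mu_t\le\frac12,\qquad\sum_t\mu_t=1.$$

For $x\in\ell_1(T)$ put

$$S(x):=\sum_tx_t,\qquad m(x):=\min_{\kappa\in\mathbb R}\|x-\kappa\mu\|_1,\qquad\|x\|:=|S(x)|+m(x).$$

A minimizing $\kappa$ satisfies $|\kappa-S(x)|\le m(x)$. Hence $\frac12\|x\|_1\le\|x\|\le2\|x\|_1$.

The functional $x\mapsto x_t-\mu_tS(x)$ vanishes at $\mu$ and has supremum norm $1-\mu_t$. Therefore

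$$|x_t|\le\mu_t|S(x)|+(1-\mu_t)m(x)\le(1-\mu_t)\|x\|,$$

with equality at $x=\chi_t-\mu$. So $a_t(x):=w_tx_t/(1-\mu_t)$ has norm $w_t$. The biorthogonal vectors $u_t:=(1-\mu_t)\chi_t/w_t$ have summable norms.

Let $q:=\rho/\rho'<1$, and suppose that $a_t(h)\ge-\rho\|h\|$ for all $t$. Since $(1-\mu_t)/w_t\le\mu_t/\rho'$, the vector $h+q\|h\|\mu$ is nonnegative. Thus $m(h)\le S(h)+q\|h\|$, that is,

$$(1-q)\|h\|\le|S(h)|+S(h).$$

It follows that $S(h)\ge\frac{1-q}2\|h\|$. Hence (4.1) holds for $c:=\frac{2\rho}{1-q}S$, and Lemma 3 applies. $\square$

Taking $n\ge2$ equal numbers $w_t>(n-1)\rho$ shows that (3.1) cannot be improved for general norms. The next example does the same for (3.2), within LSIP.

**Example 1.** ***The Euclidean bound is optimal:*** Let $n\ge2$, $\rho'>\rho$ and $q:=\rho/\rho'$. Let $y_1,\dots,y_n$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{n-1}$. In $\mathbb R\times\mathbb R^{n-1}$ put

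$$a_t:=\rho'\big(1,(n-1)y_t\big),\qquad b_t:=0,\qquad c:=\Big(\frac{2\rho}{1-q},0\Big).$$

The vectors $a_t$ are linearly independent and have norm $\rho'\sqrt{1+(n-1)^2}$.

The simplex has inradius $1/(n-1)$, so $\min_t\langle y_t,y\rangle\le-\|y\|/(n-1)$ for all $y$. If $h=(h_0,y)$ satisfies $a_t(h)\ge-\rho\|h\|$ for all $t$, then $\|y\|\le h_0+q\|h\|$. Hence $(1-q)\|h\|\le|h_0|+h_0$, and (4.1) follows as before. By Lemma 3, the problem is $\rho$-stable. Here $\rho'$ can be arbitrarily close to $\rho$.

To make $T$ infinite, note that (4.1) makes every matrix whose rows are within distance $\rho$ of the $a_t$ invertible. By compactness, the solutions of the perturbed problems lie in a bounded set. We may therefore append infinitely many copies of the constraint $0\ge-M$, with $M$ large, without affecting $\rho$-stability, LUB or $A(0)$.

## 5. STABILITY OF THE KARUSH-KUHN-TUCKER TEST

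We first identify the hypotheses of [6, Theorem 3] with a property that does not mention boundedness. In particular, LUB cannot be weakened in LSIP if the test (1.2) is to remain valid under perturbations.

**Proposition 4.** *An LSIP problem belongs to $\operatorname{int}\Pi_K$ if and only if it is SS and satisfies EN and LUB at one and the same feasible point.*

**Proof:** Suppose that the three conditions hold, the last two at $\overline x$. Then $\overline x$ is the solution, and the optimal set mapping is continuous at $\pi$ [6, Proposition 11]. Also, LUB persists at the feasible points near $\overline x$ of the problems near $\pi$ [6, Lemma 3]. Hence every problem near $\pi$ is SS, has a strongly unique solution [6, Theorem 3], and is LUB there. By [6, Theorem 2], it belongs to $\Pi_K$.

Conversely, let $\pi\in\operatorname{int}\Pi_K$ have solution $\overline x$. Then $\pi\in\operatorname{int}\Pi_{SU}$, so $\pi$ is SS. By [6, Theorem 3], it suffices to prove LUB at $\overline x$. If LUB fails, there are indices $t_k$ such that

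$$\|a_{t_k}\|\to\infty,\qquad\frac{r_{t_k}(\overline x)}{\|a_{t_k}\|}\to0,\qquad\frac{a_{t_k}}{\|a_{t_k}\|}\to g\ne0.$$

Consequently, $g(x-\overline x)\ge0$ whenever $\inf_tr_t(x)>-\infty$.

Fix a small $\eta>0$. By (1.2), $c$ is interior to a cone generated by finitely many elements of $A(\overline x)$. Approximating these and applying Carathéodory's theorem, we find $J\subset T$ such that the $a_t$, $t\in J$, are linearly independent and

$$c=\sum_{t\in J}\lambda_ta_t,\qquad\lambda_t\ge0,\qquad r_t(\overline x)\le\eta\quad(t\in J).$$

For $J'\subset J$, let $\pi^{J'}$ be obtained by raising $b_t$ to $a_t(\overline x)$ for $t\in J'$, and lowering all other $b_t$ by $\eta$. Then $\pi^{J'}\in\operatorname{int}\Pi_K$, and its implicit active constraints at $\overline x$ are just the $a_t$, $t\in J'$. So $\overline x$ cannot be optimal for $\pi^{J'}$ when $|J'|<n$. In particular, $|J|=n$.

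Write $g=\sum_{t\in J}\nu_ta_t$, and let $\widehat x$ be an SS point of $\pi^J$. We have $g(\widehat x-\overline x)\ge0$ and $a_t(\widehat x-\overline x)>0$ for $t\in J$, so some $\nu_t$ is positive. Let $\kappa:=\min\{\lambda_t/\nu_t:\nu_t>0\}$ be attained at $t_0$, and put $J':=J\setminus\{t_0\}$. Then

$$c=\kappa g+\sum_{t\in J'}(\lambda_t-\kappa\nu_t)a_t$$

has nonnegative coefficients. Thus $\overline x$ is optimal for $\pi^{J'}$, a contradiction. $\square$

In infinite dimensions, Theorem 2 excludes LUB at the solution of any problem in $\operatorname{int}\Pi_K$. Nevertheless, this set may be nonempty.

D. P. Milman and V. D. Milman [12] showed that every nonreflexive space contains a cone isomorphic to the positive cone of $\ell_1$. We need such a cone to be cut out of the *whole* space by its coordinate functionals alone. To obtain it, we interlace James's triangular systems [10] with the Markushevich biorthogonalization procedure (see [8]).

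**Lemma 4.** *Let $X$ be nonreflexive with $X^*$ weak\* separable. Then there exist $c\in X^*$, $\alpha>0$ and a biorthogonal sequence $(e_i,e^*_i)_{i\in\mathbb N}$ such that:*

*(i) $\sup_i\|e_i\|<\infty$;*

*(ii) $\|e^*_i\|\le2$ for infinitely many $i$;*

*(iii) $c(h)\ge\alpha\|h\|$ for every $h\in X$ such that $e^*_i(h)\ge0$ for all $i$.*

**Proof:** Take $\xi\in X^{**}$ with $\operatorname{dist}(\xi,X)>1$, and let $Z:=\ker\xi\subset X^*$. We use two standard facts.

(a) For each finite $G\subset X^*$ there is $x\in X$ with $\|x\|\le\|\xi\|+1$ and $g(x)=\xi(g)$ for all $g\in G$. This is Helly's theorem (see [11]).

(b) Each finite-dimensional subspace $E\subset X$ is annihilated by some $f\in X^*$ with $\|f\|\le1$ and $\xi(f)=1$. Indeed, the norm of $\xi$ on $E^\perp$ equals $\operatorname{dist}(\xi,E)>1$.

Fix $c$ with $\|c\|\le1$ and $\xi(c)=1$. As $\varphi$ runs through a countable total set, the functionals $\varphi-\xi(\varphi)c$ belong to $Z$. Their common kernel meets $\ker c$ only at $0$, so it has dimension at most one. Since $\xi\notin X$, the set $Z$ is total. Adding at most one functional, we obtain a total sequence $(\varphi_k)$ in $Z$. By inserting zeros we arrange that $\varphi_k=0$ for odd $k$.

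We now construct a biorthogonal system by induction. Before step $k$ we have a finite biorthogonal system whose functionals lie in $Z$. We also have a functional $f_k$ that annihilates all its vectors and satisfies $\|f_k\|\le1$ and $\xi(f_k)=1$. We start with the empty system and $f_1:=c$.

By (a), choose $x_k$, of norm at most $\|\xi\|+1$, which is annihilated by the functionals of the system and satisfies $f_k(x_k)=c(x_k)=1$. By (b), choose $f_{k+1}$ annihilating $x_k$ and the vectors of the system. Put $g_k:=f_k-f_{k+1}\in Z$, and append the pair $(x_k,g_k)$. The system remains biorthogonal.

Next put

$$\psi_k:=\varphi_k-\sum\varphi_k(e)\,e^*,$$

where the sum runs over the pairs $(e,e^*)$ of the enlarged system. Then $\psi_k\in Z$ annihilates all its vectors. If $\psi_k=0$, the step is complete.

Otherwise, $f_{k+1}$, $\psi_k$ and the functionals of the system are linearly independent: apply first $\xi$, and then the vectors of the system, to a vanishing combination. So there is a unit vector $y_k$ with $\psi_k(y_k)\ne0$ which is annihilated by all the others. Rescale $\psi_k$ so that $\psi_k(y_k)=1$, and append $(y_k,\psi_k)$. This completes the step. Observe that

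$$(5.1)\qquad g_1+\dots+g_k=c-f_{k+1},$$

and hence $c(y_k)=0$.

The span of the resulting functionals contains every $\varphi_k$, so they form a total set. Whenever $\psi_k\ne0$, replace the two pairs of step $k$ by

$$(x_k,\ g_k-\psi_k)\quad\text{and}\quad(x_k+y_k,\ \psi_k).$$

Enumerate the new system as $(e_i,e^*_i)$. It is biorthogonal, its functionals are total, and $c(e_i)=1$ for all $i$. Property (i) is clear, and the odd steps provide (ii).

Suppose that $e^*_i(h)\ge0$ for all $i$. The functionals of step $k$ add up to $g_k$, so (5.1) gives $\sum_ie^*_i(h)\le2\|h\|$. Thus $\sum_ie^*_i(h)e_i$ converges absolutely, and its sum is $h$ by totality. Therefore

$$c(h)=\sum_ie^*_i(h)\ge\frac{\|h\|}{\sup_i\|e_i\|},$$

which is (iii). $\square$

**Theorem 3.** *For an infinite-dimensional Banach space $X$, the following statements are equivalent:*

*(i) $\operatorname{int}\Pi_K\ne\emptyset$ for some index set $T$.*

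*(ii) $X$ is nonreflexive and $X^*$ is weak\* separable.*

*(iii) For every sequence of positive numbers $w_t$ with $\sum_t1/w_t<\infty$, there is a problem $(a,0,c)\in\operatorname{int}\Pi_K$, with $T=\mathbb N$, whose constraints are all essential and satisfy $\|a_t\|=w_t$.*

**Proof:** (i)$\Rightarrow$(ii). By Proposition 1, there is a regular problem $\pi\in\operatorname{int}\Pi_K$. Let $I$ be its basis and $\overline x$ its solution. For some $\varepsilon>0$, the coefficient vectors with $t\notin I$ lie in the weak\* closed set $\{(a,b):a(\overline x)-b\ge\varepsilon\}$. Hence

$$A(\overline x)\subset\operatorname{cl}^*\{a_t:t\in I\}.$$

By (1.2), a vector annihilated by all $a_t$, $t\in I$, is annihilated by a ball of $X^*$, so it is zero. The countable set $\{a_t:t\in I\}$ is therefore total. It follows that $X^*$ is weak\* separable and that $I$ is infinite.

By (2.2), the vectors $u_t/\lambda_t$, $t\in I$, form a bounded sequence. If $X$ were reflexive, a subsequence would converge weakly to some $e$. Then $c(e)=1$ and $a_s(e)=0$ for all $s\in I$, contrary to totality.

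(ii)$\Rightarrow$(iii). Take $c$, $\alpha$ and $(e_t,e^*_t)$ from Lemma 4. We can reorder the system so that

$$(5.2)\qquad\sum_t\frac{\|e^*_t\|}{w_t}<\infty.$$

Indeed, since $w_t\to\infty$, the $j$-th functional of norm greater than $2$ can be placed at a new even position $t$ where $w_t$ exceeds $2^j$ times its norm. The infinitely many functionals of norm at most $2$ then fill the remaining positions.

Put

$$a_t:=\frac{w_t}{\|e^*_t\|}e^*_t,\qquad u_t:=\frac{\|e^*_t\|}{w_t}e_t,\qquad u:=\sum_tu_t.$$

We have $a_s(u_t)=\delta_{st}$, and $\sum_t\|u_t\|<\infty$ by (5.2). If $a_t(h)\ge-\rho\|h\|$ for all $t$, then Lemma 4(iii) applies to $h+\rho\|h\|u$ and gives

$$c(h)\ge\big(\alpha-\rho\|u\|(\alpha+\|c\|)\big)\|h\|.$$

So (4.1) holds for small $\rho>0$, and Lemma 3 yields (iii).

The implication (iii)$\Rightarrow$(i) is trivial. $\square$

By Theorem 1, no sequence with $\sum_t1/w_t=\infty$ can occur in (iii). Thus the lower bound gives the exact growth condition in every space satisfying (ii).

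**Remark 1.** *The problems in (iii), and their small perturbations, pass the test with their ordinary active constraints. Hence Theorem 3 remains true if $A(\overline x)$ is defined by means of the norm closure, or is replaced by $\{a_t:t\in T(\overline x)\}$.*

Finally, we consider optimality conditions with multipliers. Let $\Pi_M$ be the set of problems in $\Pi_{SU}$ whose solution $\overline x$ admits numbers $\nu_t\ge0$, $t\in T(\overline x)$, such that

$$(5.3)\qquad c(x)=\sum_{t\in T(\overline x)}\nu_ta_t(x)\quad\text{for all }x\in X,$$

the series being absolutely convergent for each $x$.

**Theorem 4.** *Let $X$ be infinite-dimensional. Then $\operatorname{int}\Pi_M\ne\emptyset$ for some index set $T$ if and only if $X$ is isomorphic to $\ell_1$.*

**Proof:** If $\operatorname{int}\Pi_M\ne\emptyset$, Proposition 1 provides a regular problem in this set. Its basis is $I=T(\overline x)$. For every $c^1$ near $c$, the problem $(a,b,c^1)$ has the same solution $\overline x$, so $c^1$ has an expansion (5.3) over $I$. Hence $\{a_t:t\in I\}$ is total, and $I$ is countably infinite.

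Evaluating the expansion of $c$ at the vectors $u_t$ of Proposition 2 gives $\nu_t=\lambda_t$. Thus $(\lambda_ta_t(x))_{t\in I}\in\ell_1(I)$ for every $x\in X$. By (2.2), the operator

$$V:\ell_1(I)\to X,\qquad Vy:=\sum_{t\in I}\frac{y_t}{\lambda_t}u_t,$$

is bounded and satisfies $\lambda_ta_t(Vy)=y_t$, so it is injective. By totality, it maps $(\lambda_ta_t(x))_{t\in I}$ to $x$. It is therefore onto, and hence an isomorphism.

For the converse we may take $X=\ell_1$, since equivalent norms induce the same topology on $\Pi$. Let $T=\mathbb N$, $a_t(x):=2^tx_t$, $b_t:=0$ and $c(x):=\sum_tx_t$. If $a_t(h)\ge-\rho\|h\|$ for all $t$, then the negative part of $h$ has norm at most $\rho\|h\|$, so $c(h)\ge(1-2\rho)\|h\|$. Thus Lemma 3 applies with $\rho=\frac13$.

Let $d(\pi,\pi_1)<\frac13$, and let $L$ be the automorphism given by that lemma. Represent $c^1\circ L^{-1}$ by a bounded sequence $(m_t)$. Applying (4.2) to $h=L^{-1}\chi_t$ shows that $m_t\ge0$. Then

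$$c^1(x)=\sum_tm_t(Lx)_t=\sum_t2^{-t}m_t\,a^1_t(x)$$

converges absolutely for every $x$. Since all constraints of $\pi_1$ are active at its solution, $\pi_1\in\Pi_M$. $\square$

The first of our two closing examples separates Theorems 3 and 4. The second, modeled on [6, Example 7], shows that the restrictions on $X$ come from the optimality test, and not from stable strong uniqueness alone.

**Example 2.** ***A stable test without stable multipliers:*** In $X=c_0$, let $w_t>0$ satisfy $\sum_t1/w_t<\infty$, and consider

$$P:\ \operatorname{Inf}\ x_1\quad\text{s.t.}\quad w_t(x_t-x_{t+1})\ge0,\ t\in\mathbb N.$$

The feasible points are the nonincreasing null sequences, for which $x_1=\|x\|$. The biorthogonal vectors $u_t=\chi_{\{1,\dots,t\}}/w_t$ have summable norms. As in the proof of Theorem 3, (4.1) holds for small $\rho$, so the problem belongs to $\operatorname{int}\Pi_K$. By Theorem 4, no problem in $c_0$ belongs to $\operatorname{int}\Pi_M$.

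**Example 3.** ***Stable strong uniqueness without the test:*** In any Banach space $X$, take $T=X^*$, $a_t=t$, $b_t=-1$ and an arbitrary $c$. Every problem at distance less than $1$ from this one has feasible set $\{0\}$. So the problem is $1$-stable, although $A(0)=\emptyset$.
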